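\documentclass[letterpaper, 11pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\newcommand{\OPT}{\textup{OPT}}
\newcommand{\val}{\textup{val}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\I}{\mathcal{I}}

\title{A Short Analysis of Full Strong-Branching for Vertex Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dey, Dubey, Molinaro and Shah proved that branch-and-bound with full strong-branching solves a vertex cover instance with $n$ vertices and additive integrality gap $\Gamma$ using at most $2^{2\Gamma+2}+\mathcal{O}(n)$ nodes, whichever LP solver is used. We give a short, self-contained proof, with the explicit bound $2^{2\Gamma+2}+2n-1$. We split the run at the first branching that fails to raise the LP value in both children. Before that moment the algorithm only branches at depth at most $2\Gamma$, and from then on it follows a single path. Both facts come from one elementary inequality. The same inequality gives a proof in a few lines of their theorem on the inheritance of integer variables.
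\end{abstract}

\section{Introduction}

Branch-and-bound, due to Land and Doig~\cite{LD}, solves a binary integer program by growing a tree of linear programs (LPs). We recall the method for a minimization problem, in the form used below.

The root carries the LP relaxation. Branching on $x_j$ at a leaf $N$ creates two children, $N_{j,0}$ and $N_{j,1}$, in which $x_j$ is fixed to $0$ and to $1$ respectively. The \emph{value} $\val(N)$ of a node is the optimal value of its LP, or $+\infty$ if that LP is infeasible. Values never decrease from parent to child. At each feasible node the LP solver reports an arbitrary optimal solution, not necessarily an extreme point. A leaf is \emph{open} if its value is strictly below the cost of the best integer solution found so far, taken to be $+\infty$ initially. All other leaves are pruned; this covers pruning by infeasibility, by integrality and by bound.\footnote{Ties with the best known solution are thus pruned, as they are in the proof in~\cite{DDMS}. This is necessary. A graph of $k$ disjoint edges has integrality gap $0$, but if ties were kept, a solver reporting $\frac12$ on both ends of every untouched edge would force $2^k$ leaves.} The algorithm branches at open leaves until none remains, according to the following two rules.

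\paragraph{Node selection rule.} The \emph{worst-bound rule} takes an open leaf of smallest value. Among several such leaves we take a deepest one. Any remaining tie is broken arbitrarily.

\paragraph{Variable selection rule.} \emph{Full strong-branching}~\cite{ABCC}, or strong-branching for short, tries every variable that is fractional in the reported solution and takes one of largest score, with ties broken arbitrarily. As in~\cite{DDMS}, we use the product score~\cite{Ach}
\[
\textup{score}(j)=\big(\val(N_{j,0})-\val(N)\big)\cdot\big(\val(N_{j,1})-\val(N)\big),
\]
with $0\cdot\infty=0$. Scores are nonnegative, and $\textup{score}(j)=0$ exactly when $N_{j,0}$ or $N_{j,1}$ has the same value as $N$.

\medskip
Strong-branching gives very small trees in experiments~\cite{AKM}, although it can behave badly in the worst case~\cite{CB,DDMS,SDM}. Dey, Dubey, Molinaro and Shah~\cite{DDMS} established a guarantee for it on vertex cover, in terms of the additive integrality gap. That guarantee is the subject of this paper.

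\subsection{Our contributions}

To the best of our knowledge, the only previous proof of the guarantee is the original one.\footnote{Our numbering and comparisons refer to the arXiv version of~\cite{DDMS}.} It imports the half-integrality of the vertex cover LP~\cite{NT74}, a theorem of Picard and Queyranne~\cite{PQ} on uniting the integer coordinates of optimal solutions, and a construction from inside the proof of that theorem. With these it proves one lemma for nodes whose value is below the integer optimum and another for nodes with an integral LP optimum. It then counts nodes according to whether they have an ancestor of the second kind. We simplify this as follows.

\begin{itemize}
\item One inequality: Lemma~\ref{lem:key}, proved directly from the constraints, replaces all three imported ingredients. No outside result is used.
\item One cut in time: We split the run at the first branching of score zero, and never have to ask which nodes have an integral LP optimum. The maximal sets of integer variables and the classification of nodes both disappear from the proof, and the $\mathcal{O}(n)$ term becomes explicit.
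\item Persistency from the same tool: Theorem~2 of~\cite{DDMS}, originally proved with a Hall-type condition and a two-stage exchange argument, also follows at once from Lemma~\ref{lem:key}.
\end{itemize}

Section~\ref{sec:main} states the results and relates the proof to earlier work. Section~\ref{sec:proofs} contains the proofs.

\section{Main results}\label{sec:main}

\begin{definition}[Vertex cover]
An instance $\I$ is given by a graph $(V,E)$ with $n=|V|$, and is the integer program
\[
\min\big\{\ip{1}{x} \;:\; x_u+x_v\ge 1 \text{ for all } uv\in E,\ \ x\in\{0,1\}^V\big\}.
\]
Its relaxation $L(\I)$ allows $x\in[0,1]^V$. Its additive integrality gap is $\Gamma(\I):=\OPT(\I)-\OPT(L(\I))$.
\end{definition}

\paragraph{Size of the strong-branching tree.} The following is Theorem~1 of~\cite{DDMS}, with $2n-1$ in place of $\mathcal{O}(n)$.

\begin{theorem}\label{thm:size}
Let $\mathcal{T}_S(\I)$ be any tree produced on a vertex cover instance $\I$ by strong-branching and the worst-bound rule with ties broken by largest depth. For every LP solver, its number of nodes satisfies
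\[
|\mathcal{T}_S(\I)|\le 2^{2\Gamma(\I)+2}+2n-1 .
\]
\end{theorem}

The exponential term is optimal up to a factor of about two, since disjoint triangles require $2^{2\Gamma(\I)+1}-1$ nodes under any rule~\cite[Remark~1]{DDMS}. We prove Theorem~\ref{thm:size} in Section~\ref{sec:size}.

\paragraph{Inheritance of integer variables.} For a feasible node $N$, let $I(\I,N)$ be the set of $j\in V$ such that some optimal solution of $N$ has $x_j\in\{0,1\}$. By~\cite{PQ}, this is the set called the maximal set of integer variables in~\cite{DDMS}. The next statement is their Theorem~2; it is not needed for Theorem~\ref{thm:size}.

\begin{theorem}\label{thm:inherit}
If $N'$ is obtained from a feasible node $N$ by branching on $x_v$ with $v\notin I(\I,N)$, then $I(\I,N)\subsetneq I(\I,N')$.
\end{theorem}

We prove Theorem~\ref{thm:inherit} in Section~\ref{sec:inherit}.

\paragraph{Relation to earlier work.} Bounding the depth by a gain of $\frac12$ per level is standard in parameterized algorithms; see~\cite[Theorem~3.8]{book}, \cite{LNRRS} and~\cite[Lemma~1]{IWY}. Those algorithms explicitly fix variables whenever this leaves the LP value unchanged. Branch-and-bound creates both children and has no control over the reported solutions, so it needs a further argument. The idea that breaking ties by depth ends the search with a dive of linear length is from~\cite{DDMS}. The absence of backtracking in our dive is reminiscent of the 2-SAT algorithm of Even, Itai and Shamir~\cite{EIS}.

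Lemma~\ref{lem:key} is a form of the persistency property of Nemhauser and Trotter~\cite{NT75}, and we do not claim the inequality as new; see~\cite{HHS} and~\cite[Lemma~2]{IWY} for relatives. For half-integral optimal solutions, the vector in the lemma is the one constructed in~\cite{PQ}. Our proof of the lemma adapts the textbook perturbation proof of persistency~\cite[Section~2.5]{book}. Our contribution is the short route from this inequality to the tree size.

\section{Analysis of Strong Branching for Vertex Cover}\label{sec:proofs}

A vector is feasible, or optimal, \emph{for a node} if it is so for that node's LP. For $x,y\in[0,1]^V$, define $x\circ y$ by rounding $x$ and consulting $y$ where $x$ is undecided:
\[
(x\circ y)_v=\begin{cases}
0 & \text{if } x_v<\frac12,\\
y_v & \text{if } x_v=\frac12,\\
1 & \text{if } x_v>\frac12.
\end{cases}
\]
Note that $x\circ y$ agrees with $x$ on every integer coordinate of $x$.

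\subsection{Proof of Theorem~\ref{thm:size}.}\label{sec:size}

We need one fact about the LP and one about the node selection rule.

\begin{lemma}\label{lem:key}
If $x$ is optimal and $y$ is feasible for a node $N$, then $z=x\circ y$ is feasible for $N$ and $\ip{1}{z}\le\ip{1}{y}$.
\end{lemma}

\begin{proof}
The vector $z$ lies in $[0,1]^V$ and agrees with $x$ on the fixed variables. On an edge $uv$, either $x_u=x_v=\frac12$ and $z$ copies $y$, or $x$ exceeds $\frac12$ at one end and $z$ equals $1$ there. So $z$ is feasible.

Next, $w=x+\varepsilon(y-z)$ is feasible for small $\varepsilon>0$. Only the constraints that are tight at $x$ need checking.
\begin{itemize}
\item If $x_v\in\{0,1\}$, then $w_v=(1-\varepsilon)x_v+\varepsilon y_v$. This lies in $[0,1]$, and equals $x_v$ if $v$ is fixed at $N$.
\item If $x_u+x_v=1$ on an edge $uv$, then either $z$ copies $y$ at both ends, or $z_u+z_v=1\le y_u+y_v$. In both cases $w_u+w_v\ge1$.
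\end{itemize}
Since $x$ is optimal, $\ip{1}{w}\ge\ip{1}{x}$, that is, $\ip{1}{y}\ge\ip{1}{z}$.
\end{proof}

Taking $y=x$ shows that $x\circ x\in\{0,\frac12,1\}^V$ is optimal whenever $x$ is. Hence all finite node values, and also $\Gamma(\I)$, are multiples of $\frac12$.

The open leaves are exactly the leaves with value below a common threshold, so the node selection rule has the following property.

\begin{observation}\label{obs:select}
Each branching takes place at a leaf of smallest value among all current leaves, open or not, and at a deepest leaf of that value.
\end{observation}

\begingroup
\def\thetheorem{\ref{thm:size}}
\begin{theorem}[restated]
For every vertex cover instance $\I$ and every LP solver, $|\mathcal{T}_S(\I)|\le 2^{2\Gamma(\I)+2}+2n-1$.
\end{theorem}
\addtocounter{theorem}{-1}
\endgroup

\begin{proof}
Write $\Gamma=\Gamma(\I)$. Call a branching \emph{flat} if one of the two children has the same value as the parent. We count the branchings in the order in which they occur.

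\medskip\noindent\emph{Before the first flat branching.} Each of these branchings raises the value by at least $\frac12$ in both children, so a node of depth $d$ has value at least $\OPT(L(\I))+d/2$. A minimum vertex cover is always feasible for some leaf, so by Observation~\ref{obs:select} we only branch at nodes of value at most $\OPT(\I)$. These branchings therefore occur at depth at most $2\Gamma$, and there are at most $2^{2\Gamma+1}-1$ of them.

\medskip\noindent\emph{From the first flat branching on.} Suppose there is a flat branching. Let the first one occur at $N$, and put $t=\val(N)$. The chosen variable has score zero and maximizes the score, so every fractional variable at $N$ has score zero. It follows that
\begin{equation}\label{eq:witness}
\text{for each $j\in V$, some optimal solution $y$ of $N$ has $y_j\in\{0,1\}$.}
\end{equation}
Indeed, if $x_j$ is integer in the reported solution, take that solution. Otherwise take an optimal solution of whichever of $N_{j,0},N_{j,1}$ has value $t$.

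We claim that every branching at a node $M$ of value $t$ in the subtree rooted at $N$ is flat. Let $j$ be the branching index, let $x$ be optimal for $M$, and take $y$ from~\eqref{eq:witness}. Both $x$ and $y$ are optimal for $N$, so $z=x\circ y$ is optimal for $N$ by Lemma~\ref{lem:key}. Now $z$ agrees with $x$ on the variables fixed at $M$, and $z_j\in\{0,1,y_j\}=\{0,1\}$. Thus $z$ is feasible for a child of $M$, and that child has value $t$. This proves the claim.

When the algorithm branches at such a node $M$, Observation~\ref{obs:select} says that no leaf has value below $t$ and no leaf of value $t$ is deeper than $M$. By the claim, the branching creates a deeper leaf of value $t$. So the next branching, if there is one, occurs at a child of $M$ of value $t$. By induction, starting from $M=N$, all branchings from $N$ on lie on one downward path. Each fixes a new variable, so there are at most $n$ of them.

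\medskip
Every branching adds two nodes, so $|\mathcal{T}_S(\I)|\le 1+2\,(2^{2\Gamma+1}-1+n)=2^{2\Gamma+2}+2n-1$.
\end{proof}

\begin{remark}
The proof applies unchanged with integer vertex weights. It also applies to any nonnegative score that vanishes exactly on flat branchings, such as the smaller of the two gains.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:inherit}.}\label{sec:inherit}

Above, $x$ came from a descendant and $y$ from its ancestor. Here the roles are exchanged.

\begingroup
\def\thetheorem{\ref{thm:inherit}}
\begin{theorem}[restated]
If $N'$ is obtained from a feasible node $N$ by branching on $x_v$ with $v\notin I(\I,N)$, then $I(\I,N)\subsetneq I(\I,N')$.
\end{theorem}
\addtocounter{theorem}{-1}
\endgroup

\begin{proof}
Every optimal solution $x$ of $N$ has $x_v=\frac12$, since otherwise the optimal solution $x\circ x$ would be integer at $v$. In particular, no neighbor of $v$ is fixed to $0$, so setting all free variables of $N'$ to $1$ is feasible. Let $y$ be optimal for $N'$.

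Given $j\in I(\I,N)$, choose $x$ optimal for $N$ with $x_j\in\{0,1\}$. By Lemma~\ref{lem:key}, $z=x\circ y$ is feasible for $N$ and costs no more than $y$. As $z_v=y_v$, it is feasible, and hence optimal, for $N'$. As $z_j=x_j$, we get $j\in I(\I,N')$. The inclusion is strict because $v\in I(\I,N')$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Ach} T.~Achterberg. \emph{Constraint Integer Programming}. PhD thesis, Technische Universit\"at Berlin, 2007.

\bibitem{AKM} T.~Achterberg, T.~Koch, and A.~Martin. Branching rules revisited. \emph{Operations Research Letters}, 33:42--54, 2005.

\bibitem{ABCC} D.~Applegate, R.~Bixby, V.~Chv\'atal, and W.~Cook. Finding cuts in the TSP (a preliminary report). DIMACS Technical Report 95-05, 1995.

\bibitem{CB} H.~Cheng and A.~Basu. Theoretical challenges in learning for branch-and-cut. arXiv:2601.23249, 2026.

\bibitem{book} M.~Cygan, F.~V. Fomin, {\L}.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

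\bibitem{DDMS} S.~S. Dey, Y.~Dubey, M.~Molinaro, and P.~Shah. A theoretical and computational analysis of full strong-branching. \emph{Mathematical Programming}, 205:303--336, 2024. arXiv:2110.10754.

\bibitem{EIS} S.~Even, A.~Itai, and A.~Shamir. On the complexity of timetable and multicommodity flow problems. \emph{SIAM Journal on Computing}, 5:691--703, 1976.

\bibitem{HHS} P.~L. Hammer, P.~Hansen, and B.~Simeone. Roof duality, complementation and persistency in quadratic 0--1 optimization. \emph{Mathematical Programming}, 28:121--155, 1984.

\bibitem{IWY} Y.~Iwata, M.~Wahlstr\"om, and Y.~Yoshida. Half-integrality, LP-branching, and FPT algorithms. \emph{SIAM Journal on Computing}, 45:1377--1411, 2016. Numbering as in arXiv:1310.2841.

\bibitem{LD} A.~H. Land and A.~G. Doig. An automatic method of solving discrete programming problems. \emph{Econometrica}, 28:497--520, 1960.

\bibitem{LNRRS} D.~Lokshtanov, N.~S. Narayanaswamy, V.~Raman, M.~S. Ramanujan, and S.~Saurabh. Faster parameterized algorithms using linear programming. \emph{ACM Transactions on Algorithms}, 11(2), Article 15, 2014.

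\bibitem{NT74} G.~L. Nemhauser and L.~E. Trotter, Jr. Properties of vertex packing and independence system polyhedra. \emph{Mathematical Programming}, 6:48--61, 1974.

\bibitem{NT75} G.~L. Nemhauser and L.~E. Trotter, Jr. Vertex packings: structural properties and algorithms. \emph{Mathematical Programming}, 8:232--248, 1975.

\bibitem{PQ} J.-C. Picard and M.~Queyranne. On the integer-valued variables in the linear vertex packing problem. \emph{Mathematical Programming}, 12:97--101, 1977.

\bibitem{SDM} P.~Shah, S.~S. Dey, and M.~Molinaro. Non-monotonicity of branching rules with respect to linear relaxations. arXiv:2402.05213, 2024.

\end{thebibliography}

\end{document}
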